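# Distributionally Robust Optimization Matches the Known-Noise Likelihood: on Arbitrary Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much distributionally robust optimization (DRO) can improve generalization in regression over arbitrary hypothesis classes, including deep networks. The noise is symmetric, may vary with the input, and need only lie within a bounded likelihood ratio of an unknown log-concave density. Given $m$ examples and a class of complexity $D$, maximum likelihood with known noise has Hellinger risk $O(D/m)$. We propose Calibrated DRO, which solves $O(\log m)$ DRO problems and attains $O((D+\log^2m)/m)$ without estimating the noise density. On classes of polynomial size, and up to logarithms, empirical risk minimization with a prescribed convex loss cannot beat $m^{-1/2}$, and the best prescribed weight vector gives exactly $m^{-2/3}$. We also prove an oracle inequality that yields the minimax nonparametric rate for every such noise, with no logarithmic loss. Negative weights extend the main guarantee to asymmetric noise.

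## 1 Introduction

Supervised learning fits a predictor $h_\theta$, $\theta\in\Theta$, to a sample $S=(z_1,\dots,z_m)$. We consider regression, where the $z_i=(x_i,y_i)$ are i.i.d. and
$$y=h^*(x)+\xi .$$
Write $r_i(\theta)=y_i-h_\theta(x_i)$. Empirical Risk Minimization (ERM) fixes a loss $\rho$ and minimizes $\sum_i\rho(r_i(\theta))$. DRO instead fixes a weight set $\mathcal P$ and minimizes the **robust loss**
$$\widehat R_{S,\mathcal P}(\theta)=\sup_{\boldsymbol p\in\mathcal P}\sum_{i=1}^m p_i\,\ell(z_i,\theta).$$
We take $\ell(z_i,\theta)=|r_i(\theta)|$.

The paper *Distributionally Robust Optimization Leads to Better Generalization: on SGD and Beyond*, cited below as [SGD-DRO], argues that permutation-invariant weight sets help even when training and test distributions agree. Its Weighted SGD (WSGD) weights examples by the rank of their loss and performs well in experiments. Its bounds, however, do not compare the errors of DRO and ERM. They leave open how large the gain can be and which weights achieve it.

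Our benchmark is maximum likelihood with the noise density $f$ known. For a finite class containing $h^*$, its Hellinger risk is $O(\log|\Theta|/m)$ (Wong & Shen, 1995). This risk behaves like squared error for Gaussian noise and like *absolute* error for uniform noise. The benchmark can therefore be polynomially better than the usual least squares rate.

Our results are the following.

- **DRO reaches the benchmark on every class.** The weights are computed from the optimal values of a few simpler DRO problems. Not knowing the noise costs a constant factor and an additive $\log^2m/m$ (Theorem 3). The class need not be convex, and the input distribution is arbitrary.
- **Prescribed objectives fall polynomially short.** ERM is limited to the exponent $1/2$. For a weight vector fixed in advance, the optimal exponent is $2/3$ (Theorems 1 and 2).
- **The guarantee extends** to model selection (Theorem 4), to sharp nonparametric rates (Corollary 1), and, using negative weights as [SGD-DRO] permits, to asymmetric noise (Theorem 5).

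## 2 Related Work

Namkoong & Duchi (2017) obtained fast rates for DRO by treating it as variance regularization. Hu et al. (2018) and Zhai et al. (2023) identified settings where reweighting does not improve on ERM. The average of the largest losses appears in $\nu$-support vector regression (Schölkopf et al., 2000) and ordered SGD (Kawaguchi & Lu, 2020). Rank-weighted residuals go back to Jaeckel (1972).

Adaptation to unknown noise is classical in regular models (Stone, 1975), and Feng et al. (2024) learn an asymptotically optimal convex loss for linear regression. The closest works allow irregular noise. Kao et al. (2024) choose an $L_q$ loss from the data. Compton & Valiant (2025) attain Hellinger rates up to logarithms in location estimation, and Wang & Gao (2026) give an instance-optimal multiscale location estimator. Compton & Schramm (2026) obtain Hellinger rates in linear regression with symmetric log-concave noise. These works concern location or linear models. Wang & Gao describe the Hellinger modulus through dyadic quantiles. Proposition 1 is a form of that idea, and we claim no novelty for it.

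For nonlinear classes, Jirak et al. (2014) adapt to one-sided errors in univariate Hölder regression. The $\rho$-estimators of Baraud et al. (2017) handle general classes, but their bounds pay for learning the noise density. Over log-concave densities this costs $m^{-4/5}$ (Kim & Samworth, 2016). That cost is harmless for i.i.d. log-concave noise when $D\gtrsim m^{1/5}$, and dominates for smaller $D$. Over our larger noise class, the density cannot be learned uniformly at all.

Our proofs borrow several tools:

- the variational formula of Rockafellar & Uryasev (2000);
- composite quantile losses (Zou & Yuan, 2008);
- the central condition (van Erven et al., 2015);
- the union bound of sample compression (Littlestone & Warmuth, 1986);
- the discretization of quasi-concave functions (Gogatishvili & Pick, 2003);
- the selection rule of Lepski (1990).

## 3 Notation and Preliminaries

Let $\Sigma_+$ be the probability simplex in $\mathbb R^m$. As in [SGD-DRO], $\mathcal P(\boldsymbol v)$ is the convex hull of the permutations of $\boldsymbol v$, and $\mathcal P(k)$ consists of the uniform distributions on $k$ examples. Thus $\widehat R_{S,\mathcal P(k)}$ is the mean of the $k$ largest losses.

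**Definition 1.** *The noise is $\kappa$-regular with reference $f$ if $f$ is a log-concave density and the conditional density $f_x$ of $\xi$ given $x$ satisfies $f/\kappa\le f_x\le\kappa f$ for all $x$. It is symmetric if $f$ and all the $f_x$ are even.*

We assume $\kappa$-regularity throughout, and symmetry except in Theorem 5. The $f_x$ need not be continuous or unimodal, and the learner does not know $f$.

**Definition 2.** *Let $H^2(t)=\int(\sqrt{f(v+t)}-\sqrt{f(v)})^2dv$. The Hellinger risk is*
$$\mathcal E(\theta)=\mathbb E_x\,H^2\big(h_\theta(x)-h^*(x)\big).$$
*Its average over $x_1,\dots,x_m$ in place of $\mathbb E_x$ is denoted $\widehat{\mathcal E}(\theta)$.*

The function $H$ is even and subadditive. Unimodality of $f$ gives $H^2(t)\le2\min\{1,|t|\|f\|_\infty\}$.

Let $\mathcal N\le|\Theta|$ be the sup-norm covering number of $\{h_\theta\}$ at radius $1/(m\|f\|_\infty)$. If $\Theta$ is the unit ball of $\mathbb R^d$ and $\theta\mapsto h_\theta$ is $L$-Lipschitz, as for a network with bounded weights and inputs, then $\log\mathcal N=O(d\log(2+Lm\|f\|_\infty))$.

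The constants $c,C$ and those in $\asymp$ depend only on $\kappa$. We take $m\ge2$ and $0<\delta<1/2$, and assume that minimizers exist.

## 4 Connection between DRO and Likelihood

Let $Q(u)$ be the point with $\int_{Q(u)}^\infty f=u$. The hazard rate there is $\lambda(u)=f(Q(u))/u$. Define
$$G(t)=\int_0^1\min\{1,|t|\lambda(u)\}^2\,du,$$
and let $G^-$ be the same function for the reflected density $f(-\cdot)$.

**Proposition 1.** *Every log-concave $f$ satisfies $G/64\le H^2\le8(G+G^-)$. In particular, $H^2\asymp G$ when $f$ is even.*

This motivates the algorithm. Put $\lambda_k=\lambda(k/m)$. Each dyadic level $k$ contributes about $k\min\{1,\lambda_k|t|\}^2$ to $mH^2(t)$. For small $t$, this is also the expected increase of $k\lambda_k\widehat R_{S,\mathcal P(2k)}$ when the predictions move a distance $t$ from the truth. A weighted sum of these robust losses can therefore replace the negative log-likelihood.

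The weights $\lambda_k$ are needed only up to constant factors. At that precision, $1/\lambda_k$ is the gap between the optimal robust losses at two consecutive levels.

## 5 Theoretical Analysis

### 5.1 Generalization Guarantee for Prescribed Weights

We begin with a single level.

**Theorem 1.** *Suppose the class contains $h^*$. Let $1\le k\le m/4$ and $D=\log(m\mathcal N/\delta)$. With probability at least $1-\delta$, every minimizer $\hat\theta$ of $\widehat R_{S,\mathcal P(2k)}$ satisfies*
$$\mathcal E(\hat\theta)\le C\Big(\frac Dk+\frac{\sqrt{kD}}m\Big).$$
*For $k\asymp m^{2/3}D^{1/3}$, the bound is $C(D/m)^{2/3}$.*

### 5.2 Limits of Prescribed Objectives

In the next theorem, the loss and the weights may depend on $m$.

**Theorem 2.** *Let $m$ be sufficiently large. For each objective below, there are an input distribution, independent noise with an even log-concave density, and a class of at most $5m^3$ functions containing $h^*$, such that the conclusion holds with probability at least $1/2$.*

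*(a) If $\rho$ is even and convex with a unique minimum, every minimizer of $\sum_i\rho(r_i(\theta))$ has $\mathcal E\ge c/(\sqrt m\log m)$.*

*(b) If $\boldsymbol v\in\Sigma_+$, every minimizer of $\widehat R_{S,\mathcal P(\boldsymbol v)}$ has $\mathcal E\ge cm^{-2/3}$.*

Thus DRO with prescribed weights has a polynomially better worst case than ERM. Part (b) covers the objective of WSGD$(q,r)$ with absolute loss, for any prescribed batch size, $q$, and $r\in[0,1]$.

The obstruction has two sides. Concentrated weights let the class profit from fitting one extreme example. Diffuse weights respond too weakly to a sharp edge of the noise.

## 6 Calibrated DRO

Algorithm 1 avoids both problems by choosing its weights from the data.

---

**Algorithm 1** Calibrated DRO

**Require:** sample $S$, class $\Theta$, integer $1\le K\le m/8$.

1. Set $\mathcal K=\{K,2K,4K,\dots\}\cap[1,m/8]$.
2. For $k\in\mathcal K\cup2\mathcal K$, compute $R_k^*=\min_\theta\widehat R_{S,\mathcal P(2k)}(\theta)$.
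3. For $k\in\mathcal K$, let $w_k$ be the largest number $2^j$, $j\in\mathbb Z$, not exceeding $1/(R_k^*-R_{2k}^*)$. Set $w_k=1$ if the difference vanishes.
4. Scan $\mathcal K$ downward. Keep the first level, and each level whose $w_k$ is at least twice that of the last one kept.
5. Scan the survivors upward. Keep the first level, and each level whose $kw_k$ is at least twice that of the last one kept. Call the result $\mathcal J$.
6. **Return** a minimizer $\hat\theta$ of $W(\theta)=\sum_{k\in\mathcal J}2kw_k\widehat R_{S,\mathcal P(2k)}(\theta)$.

---

The final objective is a multiple of $\widehat R_{S,\mathcal P(\boldsymbol v)}$, where $v_i\propto\sum_{k\in\mathcal J:\,2k\ge i}w_k$. Every optimization in the algorithm is therefore a DRO problem of the kind considered in [SGD-DRO].

**Theorem 3 (Main theorem).** *There is a constant $A=A(\kappa)$ with the following property. Suppose some $\bar\theta\in\Theta$ has $\|h_{\bar\theta}-h^*\|_\infty\le\epsilon$, and*
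$$A\Big(\log\frac{\mathcal N}\delta+\log^2m+mH^2(\epsilon)\Big)\le K\le\frac m8 .$$
*Then, with probability at least $1-\delta$, Algorithm 1 satisfies $\mathcal E(\hat\theta)\le CK/m$.*

For a finite class containing $h^*$, the smallest allowed $K$ gives
$$\mathcal E(\hat\theta)\le C\,\frac{\log(|\Theta|/\delta)+\log^2m}{m}.$$
For every $f$, the order $\log|\Theta|/m$ is unimprovable over classes of a given size, even when $f$ is known (see the end of Appendix B).

The parameter $K$ can also be selected from the data. This gives a resolvability bound in the style of Barron & Cover (1991), with no term for describing the noise.

**Theorem 4.** *Let $\Theta$ be countable, with code lengths satisfying $\sum_\theta e^{-L(\theta)}\le1$. The rule in Appendix C uses only $S$, the coded class, and $\kappa$. With probability at least $1-\delta$, its output satisfies*
$$\mathcal E(\hat\theta)\le C\inf_{\theta\in\Theta}\Big\{H^2(\|h_\theta-h^*\|_\infty)+\frac{L(\theta)+\log^2m+\log(1/\delta)}m\Big\}.$$

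Without symmetry, $h^*$ is identifiable only up to an additive constant, and the two tails need different weights. Let $R_k^\pm(\theta)$ be the mean of the $k$ largest entries of $\pm\boldsymbol r(\theta)$ minus the mean of all its entries. This is a robust loss with signed weights that sum to zero.

Run steps 1–5 separately for each sign, using $\min_\theta R_k^\pm(\theta)$ in step 2. Then minimize $\sum_\pm\sum_{k\in\mathcal J^\pm}kw_k^\pm R_k^\pm(\theta)$.

**Theorem 5.** *Suppose the noise is $\kappa$-regular and independent of $x$, but not necessarily symmetric. Under the other conditions of Theorem 3, with probability at least $1-\delta$, this estimator satisfies*
$$\inf_{b\in\mathbb R}\mathbb E_xH^2\big(h_{\hat\theta}(x)-h^*(x)-b\big)\le CK/m .$$

## 7 Examples

**Corollary 1.** *Let $h^*$ lie in the unit Hölder ball of smoothness $\beta$ on $[0,1]^d$, and let $\epsilon_m$ solve $mH^2(\epsilon)=\epsilon^{-d/\beta}$. One estimator, which does not depend on $f$, has*
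$$\mathbb E_x|h_{\hat\theta}-h^*|\le C'\epsilon_m$$
*with probability at least $1-\delta$, for every $f$ and $\delta$ and all sufficiently large $m$.*

*For uniform inputs and known noise density $f$, every estimator has error at least $c'\epsilon_m$ with probability at least $c$, for some $h^*$. The constants $C',c'$ depend on $\kappa,f,\beta,d$.*

Table 1 lists the resulting rates. Its third column concerns a uniformly bounded class containing $h^*$, with $D=\log\mathcal N+\log^2m$, and follows from Theorem 3 and inequality (9).

Table 1: Absolute prediction error of Calibrated DRO

| Reference $f$ | $H^2(t)$ as $t\downarrow0$ | Complexity $D$ | Hölder ball |
|---|---|---|---|
| Uniform | $t$ | $D/m$ | $m^{-\beta/(\beta+d)}$ |
| Semicircle | $t^{3/2}$ | $(D/m)^{2/3}$ | $m^{-2\beta/(3\beta+2d)}$ |
| Gaussian, Laplace | $t^2$ | $(D/m)^{1/2}$ | $m^{-\beta/(2\beta+d)}$ |

## 8 Discussion and Conclusion

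We have shown that weighting examples by the rank of their loss recovers the rate of the known-noise likelihood on arbitrary classes. Prescribed losses and prescribed weight vectors both lose a polynomial factor.

The results concern regression and global minimizers. They do not explain classification experiments, or show that SGD finds these minimizers. Theorem 2(b) covers weight sets generated by one vector, and we leave general symmetric sets open. We have not optimized constants, and we do not know whether the term $\log^2m$ is necessary.

## A Some Properties of the Noise and the Robust Loss

For log-concave $f$, the function $I=f\circ Q$ is positive and concave on $(0,1)$ (Bobkov, 1996). Hence $\lambda(u)=I(u)/u$ is nonincreasing, and
$$I(u)\le I(v)\max\Big\{\frac uv,\frac{1-u}{1-v}\Big\}.\tag{1}$$
Suppose a density $g$ satisfies $f/\kappa\le g\le\kappa f$, and let $T(v)=\int_v^\infty g$. Both $T$ and $1-T$ are within a factor $\kappa$ of their counterparts for $f$. So (1) gives
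$$g(v)\asymp I(T(v))\quad\text{inside the support.}\tag{2}$$

*Proof of Proposition 1.* Let $t>0$, let $T$ be the tail of $f$, and put
$$b(u)=1-\frac{T(Q(u)+t)}u,\qquad\psi(u)=\Big(1-\sqrt{\frac{f(Q(u)+t)}{f(Q(u))}}\Big)_+ .$$
Splitting the integral according to which density is larger gives $H^2(t)=\|\psi\|_2^2+\|\psi^-\|_2^2$, where $\psi^-$ refers to the reflected density.

The hazard $f/T$ is nondecreasing. Therefore $b$ is nonincreasing, $\psi\le b$, and
$$b(u)\ge1-e^{-t\lambda(u)}\ge\tfrac12\min\{1,t\lambda(u)\}.$$
For $u\le1/2$, (1) gives $f\le2I(u)$ to the right of $Q(u)$, so $b(u)\le2t\lambda(u)$. Thus $\|\psi\|_2^2\le2\int_0^{1/2}b^2\le8G(t)$, which proves the upper bound.

Conversely, $1-s\le2(1-\sqrt s)_+$ gives $ub(u)\le2\int_0^u\psi$. Hardy's inequality yields $\|b\|_2\le4\|\psi\|_2$. Hence $G(t)\le4\|b\|_2^2\le64H^2(t)$. ∎

For the rest of this appendix, condition on the inputs. The $\xi_i$ are then independent, with tails $T_i$. Let $\bar Q$ be the inverse of $m^{-1}\sum_iT_i$. For $k\le m/4$, define
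$$\alpha_k=\frac km,\qquad q_k=\bar Q(\alpha_k),\qquad\alpha_{ik}=T_i(q_k),\qquad Z_k=q_k+\frac1k\sum_i(\xi_i-q_k)_+ .$$
Then $\sum_i\alpha_{ik}=k$ and $\alpha_{ik}\asymp\alpha_k$. We have $\alpha_{ik}\le1/2$ both for symmetric noise and for identically distributed noise. By (1), $\lambda(\alpha_{ik})\asymp\lambda_k$.

**Lemma 1.** *There is $\kappa_1=\kappa_1(\kappa)\ge1$ such that, for $k\le m/8$, we have $\lambda_k(Z_k-Z_{2k})\in[1/\kappa_1,\kappa_1]$ with probability at least $1-Ce^{-ck}$.*

*Proof.* We have $\mathbb EZ_k=\int_0^1\bar Q(\alpha_ks)\,ds$. By (1) and (2), $\bar Q(u)-\bar Q(2u)\asymp1/\lambda(u)$ for $u\le1/8$. Also $\lambda_k\le\lambda(\alpha_ks)\le2\lambda_k/s$. Hence $\mathbb E(Z_k-Z_{2k})\asymp1/\lambda_k$.

To the right of $q_k$, the hazard of $\xi_i$ is at least $c\lambda_k$. Therefore $\Pr\{\lambda_k(\xi_i-q_k)_+>s\}\le C\alpha_ke^{-cs}$. For $0<\eta<1$, Bernstein's inequality gives $|Z_k-\mathbb EZ_k|\le\eta/\lambda_k$, except with probability $2e^{-c\eta^2k}$. Apply this to $k$ and $2k$ with a small constant $\eta$, using $\lambda_{2k}\asymp\lambda_k$. ∎

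Call weights $(w_k)_{k\in\mathcal J}$, on levels $k\le m/4$, **admissible** if
$$\frac1{4\kappa_1}\le\frac{w_k}{\lambda_k}\le4\kappa_1\tag{3}$$
and, whenever $k<k'$ belong to $\mathcal J$, both $w_k\ge2w_{k'}$ and $k'w_{k'}\ge2kw_k$. These conditions force $k'\ge4k$.

Let $\rho_{ik}(s)=s_+-\alpha_{ik}s\ge0$ and $\phi(s)=\min\{s^2,|s|\}$. For $\boldsymbol t\in\mathbb R^{\mathcal J}$, put
$$X_i(\boldsymbol t)=\sum_kw_k\big[\rho_{ik}(\xi_i-q_k+t_k)-\rho_{ik}(\xi_i-q_k)\big],$$
$$V(\boldsymbol t)=\min\Big\{1,\sum_k\alpha_k\phi(w_kt_k)\Big\}.$$
A scalar argument stands for a constant vector. The next lemma shows that $X_i$ has the exponential moment of a log-likelihood ratio, however large $\boldsymbol t$ is and however many levels are used.

**Lemma 2.** *There is $\mu=\mu(\kappa)>0$ such that admissible weights satisfy:*

*(a) $\mathbb Ee^{-\mu X_i(\boldsymbol t)}\le e^{-cV(\boldsymbol t)}$ for every $\boldsymbol t$;*

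*(b) $\mathbb Ee^{\mu X_i(\boldsymbol t)}\le\exp(C\sum_k\alpha_k\lambda_k^2t_k^2)$ if $\lambda_k|t_k|\le1$ for all $k$;*

*(c) $\mathbb E\sup_{\boldsymbol t}e^{-\mu X_i(\boldsymbol t)}\le2$.*

*Proof.* Drop the index $i$. Write $a_k=\alpha_{ik}$, let $g$ be the density of $\xi$, and let $U=T(\xi)$, which is uniform on $(0,1)$.

There is a constant $B\ge\kappa_1$ such that, for $j\in\mathcal J$ and all $v$,
$$\sum_{k\le j}w_k(v-q_k)_+\le B\log_+\frac{a_j}{T(v)},\qquad\sum_ka_kw_k(q_k-v)_+\le B\log\frac1{1-T(v)}.\tag{4}$$
To see this, compare derivatives inside the support. Outside it, each inequality is trivial.

- The first sum has slope at most $2w_l$, where $l$ is the smallest level with $q_l<v$. By (2) and (3), this is at most $C\lambda(T(v))\le Cg(v)/T(v)$.
- The second has absolute slope at most $Ca_lw_l\le CI(a_l)$, where $l$ is the largest level with $q_l>v$. By (1) and (2), this is at most $Cg(v)/(1-T(v))$.

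Integration proves (4).

Since $\rho_{ik}\ge0$, (4) gives $X\ge B\log U+B\log(1-U)$. This proves (c) for $\mu\le1/(4B)$.

Set $M=128B$. Divide the levels according to whether $w_kt_k<-M$, $w_kt_k>M$, or $w_k|t_k|\le M$. Let $X_-,X_+,X_0$ and $V_-,V_+,V_0$ be the corresponding versions of $X$ and $V$. Then $V\le V_-+V_++V_0$. By Hölder's inequality, (a) follows with $\mu=\nu/3$ once each nonempty part satisfies $\mathbb Ee^{-\nu X_\bullet}\le e^{-c\nu V_\bullet}$ for all sufficiently small $\nu$.

*Large negative shifts.* Let $j$ be the largest level in this part, and put $\sigma=\sum a_kw_k|t_k|\ge Ma_j$. By (4), $X_-\ge\sigma-B\log_+(a_j/U)$. Therefore
$$\mathbb Ee^{-\nu X_-}\le e^{-\nu\sigma}\Big(1+\frac{a_j\nu B}{1-\nu B}\Big)\le e^{-\nu\sigma/2}\le e^{-c\nu V_-}.$$

*Large positive shifts.* The $k$th summand of $X$ is always at least $-a_kw_k\min\{t_k,(q_k-\xi)_+\}$. Since $a_k\le1/2$, it is at least $w_kt_k/4$ when $\xi>q_k-t_k/4$.

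Let $v$ be the minimum of $q_k-t_k/4$ over this part, and let $b=T(v)$. As $t_k\le4(q_k-v)$, (4) gives
$$X_+\ge\tfrac M4\mathbb I_{[U<b]}+4B\log(1-\min\{U,b\}).$$
It also gives $V_+\le\min\{1,-C\log(1-b)\}\le Cb$. For $0<s\le1/2$,
$$\mathbb E(1-\min\{U,b\})^{-s}=1+s\int_0^b(1-u)^{-s}du\le e^{2sb}.$$
By Cauchy–Schwarz,
$$(\mathbb Ee^{-\nu X_+})^2\le\exp(-\nu bM/4+16\nu Bb)=e^{-16\nu Bb},$$
which suffices.

*Small shifts.* Put $s_k=w_k|t_k|\le M$ and $\sigma=\sum\alpha_ks_k^2$. The $k$th summand is
$$Y_k=w_k\int_0^{t_k}\big(\mathbb I_{[\xi>q_k-s]}-a_k\big)\,ds .$$
For $|s|\le|t_k|$, we have $|T(q_k-s)-a_k|\asymp\alpha_k\lambda_k|s|$. The lower bound holds because $g\asymp I(a_k)$ while $T\in[a_k/2,3a_k/2]$. The upper bound holds because $g/T\le C\lambda_k$ to the left of $q_k$ and $g\le CI(a_k)$ to its right. Consequently
$$\mathbb EX_0\asymp\sigma,\qquad|Y_k|\le s_k\big(\mathbb I_{[U\le C\alpha_k]}+a_k\big).$$

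Let $\Psi(x)=e^x-1-x$. For $x\ge0$ and $0\le y\le1/10$,
$$\Psi(x+y)=e^y\Psi(x)+\Psi(y)+x(e^y-1)\le\tfrac32\Psi(x)+9y^2 .$$
Put $F=\sum_k\alpha_k\Psi(2\nu\sum_{l\ge k}s_l)$. Consecutive levels differ by a factor of at least two, so $F\le\frac34F+36\nu^2\sigma$.

The events $\{U\le C\alpha_k\}$ are nested. Hence
$$\mathbb E\Psi\Big(2\nu\sum_ks_k\mathbb I_{[U\le C\alpha_k]}\Big)\le CF\le C\nu^2\sigma .$$
Cauchy–Schwarz also gives $\Psi(2\nu\sum a_ks_k)\le C\nu^2\sigma$. By convexity, $\mathbb E\Psi(\nu|X_0|)\le C\nu^2\sigma$, so
$$\mathbb Ee^{\pm\nu X_0}\le1\pm\nu\mathbb EX_0+C\nu^2\sigma .$$
This completes (a). It also proves (b), where all shifts are small. ∎

**Lemma 3.** *Fix admissible weights, $\Delta\in\mathbb R^m$, and $u\ge1$. Put $r_i=\xi_i+\Delta_i$. With probability at least $1-e^{-u}$, every $\boldsymbol\tau$ with coordinates in $\{\pm r_1,\dots,\pm r_m\}$ satisfies*
$$\sum_iX_i(\Delta_i+\boldsymbol q-\boldsymbol\tau)\ge c\sum_iV(\Delta_i+\boldsymbol q-\boldsymbol\tau)-C(|\mathcal J|\log m+u).$$

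*Proof.* Fix the indices and signs that define $\boldsymbol\tau$. Condition on the noise at these indices, of which there are at most $|\mathcal J|$. This fixes $\boldsymbol\tau$.

Apply Lemma 2(a) to the other examples, and then Lemma 2(c) and $V\le1$ to the selected ones. Taking $c\le1$, we obtain
$$\mathbb E\exp\sum_i\big(cV-\mu X_i\big)(\Delta_i+\boldsymbol q-\boldsymbol\tau)\le(2e)^{|\mathcal J|}.$$
Markov's inequality and a union bound over the $(2m)^{|\mathcal J|}$ choices finish the proof. ∎

For symmetric noise, let $Z_k^-$ be $Z_k$ computed from $-\xi$, and put $W_0=\sum_kkw_k(Z_k+Z_k^-)$. Define $W$ as in step 6, and write $\Delta_i(\theta)=h^*(x_i)-h_\theta(x_i)$.

**Lemma 4.** *Assume symmetry, and fix admissible weights, $\theta$, and $u\ge1$. With probability at least $1-2e^{-u}$,*
$$W(\theta)-W_0\ge c\sum_iV(\Delta_i(\theta))-C(|\mathcal J|\log m+u).\tag{5}$$
*If $\|h_\theta-h^*\|_\infty\le\epsilon$ and $\epsilon\lambda_k\le1$ on $\mathcal J$, then with the same probability*
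$$W(\theta)-W_0\le C(mH^2(\epsilon)+u).\tag{6}$$

*Proof.* Since $\sum_i\alpha_{ik}=k$, every $\tau\ge0$ satisfies
$$\sum_i\big[\rho_{ik}(r_i-\tau)+\rho_{ik}(-r_i-\tau)\big]=2k\tau+\sum_i(|r_i|-\tau)_+ .$$
The minimum over $\tau$ is $2k\widehat R_{S,\mathcal P(2k)}(\theta)$, attained at the $2k$th largest loss. Writing $X_i^-$ for $X_i$ computed from $-\xi_i$, we get
$$W(\theta)-W_0=\min_{\boldsymbol\tau\ge0}\sum_i\big[X_i(\Delta_i+\boldsymbol q-\boldsymbol\tau)+X_i^-(-\Delta_i+\boldsymbol q-\boldsymbol\tau)\big].$$
Apply Lemma 3 to both sums. Because $\max_\pm|s\pm t|\ge|t|$, we have $V(\boldsymbol s+t)+V(\boldsymbol s-t)\ge V(t)$. This proves (5).

For (6), take $\boldsymbol\tau=\boldsymbol q$ and use Lemma 2(b) with Markov's inequality. The intervals $(\alpha_k/2,\alpha_k]$ are disjoint, so $\sum_k\alpha_k\lambda_k^2\epsilon^2\le2G(\epsilon)\le128H^2(\epsilon)$. ∎

**Lemma 5.** *Suppose the weights from step 3 satisfy (3) on $\mathcal K$. Then their restriction to $\mathcal J$ is admissible. Moreover, $G_K(t)=\sum_{k\in\mathcal K}\alpha_k\min\{1,w_k|t|\}^2$ satisfies*
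$$cG_K\le G\le C(G_K+K/m),\qquad G_K\le16V .$$

*Proof.* Admissibility follows from the two scans. The first comparison follows by splitting the integral defining $G$ into dyadic intervals, since $\lambda$ is monotone and the largest level exceeds $m/16$.

The levels dropped immediately after a level $k$ in step 4 have weights at most $w_k$, because weights are powers of two. Their sizes sum to at most $k$. So step 4 retains at least half of $G_K$.

In step 5, group each kept level $k$ with the levels dropped immediately after it. Every $l$ in this group has $\alpha_lw_l\le2\alpha_kw_k$, and the $w_l$ are distinct powers of two not exceeding $w_k$. The group therefore contributes at most
$$2\alpha_kw_k\sum_l\min\{1/w_l,w_lt^2\}\le8\alpha_k\phi(w_kt).$$
Sum over the groups and use $G_K\le1$. ∎

## B Proof of the Theorems

Fix a net of size $\mathcal N$ and radius $1/(m\|f\|_\infty)$. Admissible weights have $\sum_kkw_k\le Cm\|f\|_\infty$. Hence replacing a hypothesis by its nearest net point changes each of $W$, $(m\mathcal E)^{1/2}$ and $(m\widehat{\mathcal E})^{1/2}$ by at most $C$.

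Since $0\le H^2\le2$, a multiplicative Chernoff bound on the net gives, with probability at least $1-\delta$,
$$\mathcal E(\theta)\le C\Big(\widehat{\mathcal E}(\theta)+\frac{\log(\mathcal N/\delta)}m\Big)\quad\text{for all }\theta.\tag{7}$$
It thus suffices to bound $\widehat{\mathcal E}$ at the net point $\theta'$ nearest to $\hat\theta$, conditionally on the inputs. Constant multiples of $\delta$ in failure probabilities are removed by rescaling $\delta$.

**Proof of Theorem 1.** Use $\mathcal J=\{k\}$ and $w_k=\lambda_k$. This scaling does not change the minimizers. Choosing the threshold $q_k$ shows that $W\le W_0$ at $h^*$. Applying (5) on the net gives
$$\frac1m\sum_i\min\{1,\lambda_k|\Delta_i(\theta')|\}^2\le CD/k .$$
We have $\lambda(u)\le\lambda_k$ for $u\ge\alpha_k$, and $\lambda(u)\le2\alpha_k\lambda_k/u$ for $u\le\alpha_k$. Integration yields
$$G(t)\le\min\{1,\lambda_k|t|\}^2+4\alpha_k\min\{1,\lambda_k|t|\}.$$
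Proposition 1 and Cauchy–Schwarz give $\widehat{\mathcal E}(\theta')\le C(D/k+\alpha_k\sqrt{D/k})$. ∎

**Proof of Theorem 2.** Take $h^*=0$ and $x$ uniform on $[0,1]$. In each construction, all nonzero hypotheses have large risk, so it suffices to find one whose objective is below that of $0$.

We use the following *uniform instance* twice. The noise is uniform on $[-1,1]$, so $H^2(t)=t$ for $0\le t\le2$. Divide $[0,1]$ into $m^3$ equal cells and fix $t\le1/2$. A nonzero hypothesis equals $\pm1/2$ on one cell and a constant $\pm t$ elsewhere. Its risk is at least $t$.

With probability at least $1-1/m$, the inputs occupy distinct cells. The class can then shift all residuals by either $t$ or $-t$, and also reduce the largest shifted loss to at most $1/2$.

By convexity, the average increase of the objective over the two shifts is nonnegative. By Markov's inequality, with probability at least $0.9$ one shift costs at most ten times the expected increase.

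*Part (b).* Sort and rescale the weights so that $1=p_1\ge\dots\ge p_m\ge0$. Let $P=\sum_ip_i\in[1,m]$. We prove the lower bounds $c\sqrt P/m$ and $c/P$. The larger of these is at least $cm^{-2/3}$.

For the first, use the uniform instance with $t=\sqrt P/(30m)$. The variable $|\xi-t|$ stochastically dominates $|\xi|$, and their means differ by $t^2/2$. A monotone coupling shows that the expected cost of a shift is at most $mt^2/2$. With probability at least $0.9$, one shift therefore costs at most $P/(180m)$.

Fix either shift, and let $a_1\ge\dots\ge a_m$ be the shifted losses. Put $n=\lceil m/4\rceil$. With probability $1-o(1)$, $a_{n+1}\ge1/2$. Reducing the largest loss then gains at least $\sum_{i\le n}p_i(a_i-a_{i+1})$.

The losses have density at most one, so each gap is below $1/(20m)$ with probability at most $1/20$. By Markov's inequality, with probability at least $0.9$ such gaps carry at most half of $\sum_{i\le n}p_i\ge P/4$. The gain is then at least $P/(160m)$. Requiring this for both shifts, the gain exceeds the cost with probability at least $0.7-o(1)$.

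For the second bound, use standard Laplace noise and $N=\lceil600P\rceil$ equal cells. The class consists of $0$ and the signed indicators of the cells. Nonzero hypotheses have risk $H^2(1)/N$. Choose the cell and the sign of the noise variable with the largest magnitude.

That magnitude exceeds one with probability $1-o(1)$, and its gap to the next largest is standard exponential. Lowering it by one thus gains at least $1/10$, with probability at least $0.9-o(1)$.

Now raise every other loss in that cell by one, which can only overestimate the cost. Let $n_i=\#\{l:|\xi_l|>|\xi_i|+1\}$. While loss $i$ is raised, its rank is at least $\max\{1,n_i\}$, so it costs at most $p_{\max\{1,n_i\}}$.

Given the uniform variable $U=e^{-|\xi_i|}$, the count $n_i$ is $\mathrm{Bin}(m-1,U/e)$. The beta integral gives $\Pr(n_i=j)\le e/m$. Each other example lies in the chosen cell with probability $1/N$, independently of the noise. The expected cost is therefore at most $2eP/N<1/100$, and the cost is below $1/10$ with probability at least $0.9$. This proves (b).

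*Part (a).* Assume $\rho(0)=0$, and let $\psi$ be its right derivative. Put $\tau=c_0/\log^2m$ for a small constant $c_0$.

Suppose first that $\psi(a(1+\tau))\le2\psi(a(1-\tau))$ for some $a>0$. Rescaling the noise and the class together preserves $\mathcal E$, so we may assume $a=1$ and $\psi(1-\tau)=1$. Use the uniform instance with $t=\sqrt{\tau/(30m)}\le\tau$. The expected cost of a shift is
$$\frac m2\int_0^t[\rho(1+s)-\rho(1-s)]\,ds\le mt^2 .$$
With probability at least $0.9$, one shift costs at most $\tau/3$. The largest shifted loss exceeds $1-\tau/2$ with probability $1-o(1)$, and reducing it gains at least $\tau/2$. The risk is thus at least $t$.

Otherwise, put $\gamma=(1+\tau)/(1-\tau)$. Then $\psi(\gamma v)\ge2\psi(v)$, and hence $\rho(\gamma v)\ge2\rho(v)$, for all $v>0$. For small $c_0$, iteration gives
$$\rho\big((1+1/(40\log m))v\big)>m\rho(v).\tag{8}$$
Take Laplace noise and the constant hypotheses $0,\pm1/20$. With probability at least $0.9-o(1)$, the largest noise magnitude is at most $2\log m$ and exceeds the next by $1/10$. One nonzero hypothesis then lowers the maximal loss by $1/20$. By (8), it beats $0$, and its risk is a positive constant. ∎

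**Proof of Theorem 3.** Put $D=\log(\mathcal N/\delta)+\log^2m+mH^2(\epsilon)$. For $A>64$, Proposition 1 gives
$$\alpha_K\min\{1,\epsilon\lambda_K\}^2\le G(\epsilon)\le64H^2(\epsilon)<\alpha_K .$$
Hence $\epsilon\lambda_k\le1$ at every level $k\ge K$.

*Calibration.* For each $k\in\mathcal K\cup2\mathcal K$, use the single weight $\lambda_k$. Apply (5) on the net and (6) at $\bar\theta$. With probability at least $1-\delta$, all these levels satisfy
$$\Big|R_k^*-\frac{Z_k+Z_k^-}2\Big|\le\frac{CD}{k\lambda_k}\le\frac C{A\lambda_k}.$$
Lemma 1 holds for both signs and all $k\in\mathcal K$, except with probability $Ce^{-cK}\le\delta$. For sufficiently large $A$, it follows that
$$\lambda_k(R_k^*-R_{2k}^*)\in[1/(2\kappa_1),2\kappa_1].$$
The computed weights therefore satisfy (3).

*The final minimization.* There are at most $C^{|\mathcal K|}\le m^C$ sequences of powers of two that satisfy (3). Each determines an admissible set $\mathcal J$ with $|\mathcal J|\le\log_2m$. A union bound gives (5) on the net and (6) at $\bar\theta$ for all these sequences, and hence for the computed one.

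Since $W(\theta')\le W(\bar\theta)+C$, we obtain $\sum_iV(\Delta_i(\theta'))\le CD$. Proposition 1 and Lemma 5 give $H^2\le C(V+K/m)$. Thus $m\widehat{\mathcal E}(\theta')\le CK$, and (7) completes the proof. ∎

**Proof of Theorem 5.** Here $\alpha_{ik}=\alpha_k$, so
$$kR_k^+(\theta)=\min_{\tau\in\mathbb R}\sum_i\rho_{ik}(r_i-\tau),$$
with the minimum attained at the $k$th largest residual. Also $\sum_i\rho_{ik}(\xi_i-q_k)=k(Z_k-\bar\xi)$, where $\bar\xi$ is the mean noise.

Take $\sum_kkw_k(Z_k-\bar\xi)$ in place of $W_0$. Lemma 3 bounds the excess of $\sum_kkw_kR_k^+(\theta)$ from below, and Lemma 2(b) gives (6). The term $\bar\xi$ cancels between consecutive levels, so the calibration argument is unchanged. The same holds for $R_k^-$ with the reflected density.

The final step of the preceding proof now gives vectors $\boldsymbol s^\pm$ with
$$\sum_i\big[V^+(\Delta_i-\boldsymbol s^+)+V^-(\Delta_i-\boldsymbol s^-)\big]\le CK,\qquad\Delta_i=\Delta_i(\theta').$$
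Let $j$ index the smallest summand. Since $\phi(s+s')\le2\phi(s)+2\phi(s')$, we get $\sum_i(V^++V^-)(\Delta_i-\Delta_j)\le CK$. Proposition 1 and Lemma 5 then give $\sum_iH^2(\Delta_i-\Delta_j)\le CK$.

To pass to the population risk, apply the Chernoff bound conditionally on $x_j$. A union bound over $j$ and the net costs $C\log(m\mathcal N/\delta)\le CK$. ∎

**Proof of Corollary 1.** The affinity $1-H^2/2$ is even and log-concave, being a convolution of log-concave functions. Hence $H$ is nondecreasing on $[0,\infty)$, and for $t\ge\epsilon$,
$$H^2(t)\ge2\big(1-e^{-tH^2(\epsilon)/(2\epsilon)}\big).$$
Recall that $H^2(\epsilon)/\epsilon\le2\|f\|_\infty$. For uniformly bounded $h_\theta-h^*$, it follows that
$$\mathbb E_x|h_\theta-h^*|\le\epsilon+C'\epsilon\,\mathcal E(\theta)/H^2(\epsilon).\tag{9}$$

The Hölder ball has $2^{-j}$-nets $\Theta_j$ with $\log|\Theta_j|\le C'2^{jd/\beta}$ (Kolmogorov & Tikhomirov, 1959). Apply Theorem 4 to their disjoint union over $j\ge1$, with $L=\log|\Theta_j|+j$ on $\Theta_j$.

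Proposition 1 gives $H^2(\epsilon)\ge c'\epsilon^2$ for small $\epsilon$. So $\epsilon_m^{-d/\beta}$ grows polynomially in $m$ and eventually exceeds $\log^2m+\log(1/\delta)$. Choosing $2^{-j}\in(\epsilon_m/2,\epsilon_m]$ gives $\mathcal E(\hat\theta)\le C'H^2(\epsilon_m)$. The upper bound follows from (9).

For the lower bound we use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Suppose laws indexed by $\{0,1\}^n$ have squared Hellinger distance at most $1/m$ whenever their indices differ in one bit. Then, for some index, any given estimator based on $m$ examples misses at least $cn$ bits with probability at least $c$.

Divide the cube into $n=\lceil\epsilon_m^{-1/\beta}\rceil^d$ equal subcubes. Let each bit switch on a smooth bump of height $c'\epsilon_m$ in its subcube. For small $c'\le1$, all these functions lie in the Hölder ball. Neighboring laws have squared distance at most $H^2(\epsilon_m)/n\le1/m$. After rounding an estimate in each subcube, every wrong bit costs at least $c'\epsilon_m/n$ in absolute error. ∎

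The same lemma proves the optimality claim after Theorem 3. For $n\le m$, take $x$ uniform on $n$ points and the class $\{0,t\}^n$, where $H^2(t)=n/m$. Every wrong bit adds at least $H^2(t)/(4n)$ to the risk. Hence $\mathcal E\ge cn/m$ with constant probability.

## C The Details of Selecting $K$

Let $\Theta_K=\{\theta:L(\theta)\le K/(2A)\}$, so that $\log|\Theta_K|\le K/(2A)$. For every integer power of two $K\le m/8$ with $\Theta_K\ne\emptyset$, run Algorithm 1 on $\Theta_K$. Denote the resulting predictor by $\hat h_K$, and form $G_K$ from the weights of that run.

Following Lepski (1990), let $\hat K$ be the smallest candidate such that
$$\sum_iG_{K'}\big(\hat h_{\hat K}(x_i)-\hat h_{K'}(x_i)\big)\le A'K'\quad\text{for all candidates }K'>\hat K,$$
where $A'=A'(\kappa)$ is sufficiently large. Return $\hat h_{\hat K}$. If there are no candidates, return any hypothesis.

**Proof of Theorem 4.** Choose $\bar\theta$ attaining the infimum within a factor of two, and put $\epsilon=\|h_{\bar\theta}-h^*\|_\infty$. Let $K^*$ be the smallest power of two with
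$$K^*\ge2A\big(L(\bar\theta)+\log^2m+\log(m/\delta)+mH^2(\epsilon)\big).$$
If $K^*>m/8$, the claim follows from $\mathcal E\le2$.

Otherwise, every candidate $K\ge K^*$ meets the conditions of Theorem 3 with failure probability $\delta/m$. By its proof and Lemma 5, with probability at least $1-\delta$ all these candidates satisfy
$$\sum_iH^2\big(\hat h_K(x_i)-h^*(x_i)\big)\le CK,\qquad cG_K\le H^2\le C(G_K+K/m).$$
By subadditivity of $H$, the candidate $K^*$ passes the test when $A'$ is large. Hence $\hat K\le K^*$.

If $\hat K<K^*$, the test with $K'=K^*$ gives $\sum_iH^2(\hat h_{\hat K}(x_i)-\hat h_{K^*}(x_i))\le CK^*$. In either case, subadditivity gives $\widehat{\mathcal E}(\hat\theta)\le CK^*/m$. The output lies in the deterministic finite class $\Theta_{K^*}$, so (7) completes the proof. ∎
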